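\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cs}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Relationships between Security Formalizations
for Information-Theoretic Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamoto, Ohta and Shikata related three measures of correctness and ten
measures of secrecy for one-time symmetric-key encryption over finite
alphabets, allowing randomized algorithms and decryption errors. This paper
gives a short, self-contained proof of all the relationships in their main
theorem. We condition on the plaintext and compare the secrecy measures with
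one number, the largest statistical distance $d$ between the encryptions of
two plaintexts. The advantage for one-bit semantic security then becomes a
mean absolute deviation on the real line, and it equals $d/2$ exactly. The
mutual information is bounded by a chord of $t\log t$, so no continuity bound
for entropy is needed. The only inequalities used without proof are the
triangle inequality and Jensen's inequality. We also derive the asymptotic
equivalences that follow, and show that two of those stated in the 2014
preprint need an additional hypothesis.
\end{abstract}

\section{Introduction}

\noindent{\bf Background and Related Works.}
A cipher has perfect secrecy if its ciphertext is independent of its
plaintext \cite{Shannon}. Once a small leakage is tolerated, one must decide
how to measure it. Information theory suggests the mutual information, or a
statistical distance from independence. Cryptography suggests
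indistinguishability and semantic security \cite{GM,RW}, or the distance from
an ideal channel with a simulator, which is the measure that behaves well
under composition \cite{Canetti,MR}.

Iwamoto, Ohta and Shikata \cite{IOS}, extending \cite{IO,Shikata}, compared
all of these for one-time symmetric-key encryption.\footnote{All numbering and
all comments concerning \cite{IOS} refer to the arXiv text of October 2014. We
have not compared it with the later journal version.} Their main theorem
\cite[Theorem 1]{IOS} is a list of explicit equalities and inequalities among
thirteen parameters, and their equivalences and key-size bounds for encryption
build on it. Its proof uses nine lemmas, a further claim, several auxiliary
statements from two appendices, and the quoted inequalities of Pinsker and
Fannes. We know of no shorter proof of the whole list in the literature.

\medskip
\noindent{\bf Our Contributions.}
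We prove that theorem, in the same model and with the same or better
constants, by four short lemmas. Write $d$ for the indistinguishability
advantage. The simplification has three sources.
\begin{enumerate}
\item[(i)] {\it Semantic security is computed exactly.} This is the longest
part of the proof in \cite{IO,IOS}. It uses a simulator that encrypts a fresh
plaintext, a claim that replaces an arbitrary simulator by a product
distribution, and a lemma on $2\times2$ probability tables. We observe that
the target predicate merely chooses one sign for each plaintext. The advantage
is therefore a mean absolute deviation, whose minimax value is $d/2$. All three
steps disappear, and an equality replaces a gap of a factor four.
\item[(ii)] {\it The mutual information is compared with $d$.} One chord of
$t\log t$ gives $I(M;C)\le d\,H(M)$ for plaintext $M$ and ciphertext $C$, and
this implies the required upper bound. Fannes's inequality is not needed.
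Neither is its hypothesis that the statistical distance be at most $1/4$,
which the argument in \cite{IOS} uses although the theorem does not assume it.
\item[(iii)] {\it The other comparisons are made one plaintext at a time.}
Composable security reduces to inequalities for the positive part of a real
number. The separate comparisons of the distance-based measures with $d$
reduce to one upper and one lower estimate.
\end{enumerate}
We have not seen the equality in (i) before. The rest of the contribution is
the shorter route, whose ingredients are credited next.

\medskip
\noindent{\bf Other Works Related.}
The two estimates in (iii), convexity and a test with two equally likely
plaintexts, already occur in \cite{IO,IOS}. Bellare, Tessaro and Vardy
\cite{BTV} use the same test for wiretap channels, and it continues to be used
there \cite{BCCG}. They place a different semantic-security advantage between
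$d/2$ and $d$; in their definition the target function is arbitrary and the
simulator may depend on it. They also bound the mutual information in terms of
$d$ and the ciphertext length.

The number $d$ is Dobrushin's coefficient of the channel from plaintexts to
ciphertexts. The inequality $I(M;C)\le d\,H(M)$ is not new: it follows from the
contraction theorem of Cohen et al.\ \cite{Cohen}; see
\cite[Section 2.1]{PW}. We prove it directly. The chord estimate in that proof
amounts to Verd\'u's reverse Pinsker inequality \cite{Verdu,SV}; see Binette
\cite{Binette} for the method in general. The lower bound on the mutual
information is Pinsker's inequality, and we include its usual proof by
reduction to two points (cf.\ \cite{CT}). None of these results is assumed
below.

\medskip
\noindent{\bf Organization.}
Section II fixes the model and the thirteen parameters. Section III-A contains
the theorem and its entire proof. Sections III-B and III-C treat the asymptotic
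consequences and their limits, and Section IV concludes.

\medskip
\noindent{\bf Notation.}
All alphabets are finite, $\log$ has base two, $0\log0=0$, and
$x^+=\max(x,0)$. The distributions of full support on $\mathcal X$ form the set
$\mathcal P(\mathcal X)$, and $P_{XX}$ is the distribution of $(X,X)$. The
statistical distance is
\begin{equation}\label{eq:sd}
\Delta(P,Q):=\frac12\sum_x|P(x)-Q(x)|
=\sum_x\bigl(Q(x)-P(x)\bigr)^+=\max_S|P(S)-Q(S)|,
\end{equation}
where the three forms agree because $P-Q$ sums to zero. If $P_X=P_{X'}$, then
taking out the common factor $P_X(x)$ gives
\begin{equation}\label{eq:cond}
\Delta(P_{XY},P_{X'Y'})=\sum_xP_X(x)\,\Delta(P_{Y|X=x},P_{Y'|X'=x}).
\end{equation}

\section{Symmetric-key Encryption: Model and Security Formalizations}

A protocol $\pi$ has a plaintext set $\M$ and a ciphertext set $\Cs$. We take
$|\M|\ge2$, as is needed for indistinguishability to be defined. Alice and Bob
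share a key with an arbitrary distribution and use it once. Alice encrypts a
plaintext $M$ into a ciphertext $C$, which Eve sees, and Bob decrypts $C$ into
$\tilde M$. Both algorithms may be randomized, and $\tilde M$ may differ from
$M$. The key and the coins are independent of $M$, so the distribution of
$(\tilde M,C)$ given $M=m$ does not depend on $P_M$.

The following are the parameters of \cite[Definition 4]{IOS}, with the
subscript $\pi$ dropped.

\medskip
\begin{definition}[Correctness and Security]\label{def:main}
Let $P_M$ range over $\mathcal P(\M)$, $Q$ over $\mathcal P(\Cs)$, $f$ over the
maps $\Cs\to\{0,1\}$, and $h$ over the maps $\M\to\{0,1\}$.
\begin{itemize}
\item Correctness:
\[
\delta_1:=\sup_{P_M}\Pr\{M\ne\tilde M\},\qquad
\delta_2:=\sup_{P_M}\Delta(P_{M\tilde M},P_{MM}),\qquad
\delta_3:=\max_m\Delta(P_{\tilde M|M=m},P_{M|M=m}).
\]
\item Traditional Secrecy (TS):
\begin{align*}
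\epsilon_1&:=\sup_{P_M}I(M;C), &
\epsilon_2&:=\sup_{P_M}\Delta(P_{MC},P_MP_C),\\
\epsilon_3&:=\sup_{P_M}\max_m\Delta(P_{C|M=m},P_C), &
\epsilon_4&:=\sup_{P_M}\max_{c:\,P_C(c)>0}\Delta(P_{M|C=c},P_M).
\end{align*}
\item Indistinguishability (IND):
\begin{align*}
\epsilon_5&:=\max_{m\ne m'}\Delta(P_{C|M=m},P_{C|M=m'}),\\
\epsilon_6&:=\max_{m\ne m'}\max_f
\bigl|\Pr\{f(C)=1\mid M=m\}-\Pr\{f(C)=1\mid M=m'\}\bigr|.
\end{align*}
\item Semantic Security (SS), where $G_f$ is a random bit independent of $M$:
\[
\epsilon_7:=\sup_{P_M}\max_f\inf_{G_f}\max_h
\bigl|\Pr\{f(C)=h(M)\}-\Pr\{G_f=h(M)\}\bigr|.
\]
\item Composable Security (CS), where $Q$ is the distribution of the
simulator's output:
\begin{gather*}
\epsilon_8:=\inf_Q\sup_{P_M}\Delta(P_{M\tilde MC},P_{MM}Q),\\
\epsilon_9:=\inf_Q\sup_{P_M}\Delta(P_{MC},P_MQ),\qquad
\epsilon_{10}:=\inf_Q\max_m\Delta(P_{C|M=m},Q).
\end{gather*}
\end{itemize}
\end{definition}

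\medskip
\begin{remark}\label{rem:order}
The formula for $\epsilon_7$ allows $G_f$ to depend on $P_M$, whereas the text
accompanying it in \cite{IOS} asks for one $G_f$ that serves every $P_M$.
Lemma \ref{lem:ss} shows that the two readings give the same number.
\end{remark}

\medskip
\begin{definition}[{\cite[Definition 5]{IOS}}]\label{def:equiv}
Let $\pi$ depend on a parameter $\kappa\to\infty$. Its security of
{\it Type $(i,j)$} is measured by the pair $(\delta_i,\epsilon_j)$. Types
$(i,j)$ and $(i',j')$ are {\it equivalent} if either both pairs tend to $(0,0)$
or neither does. They are {\it strictly equivalent} if
$\delta_i=\Theta(\delta_{i'})$ and $\epsilon_j=\Theta(\epsilon_{j'})$.
\end{definition}

\section{Symmetric-key Encryption: Relationships between the Formalizations}

\subsection{Explicit Relationships}

Items 1)--7) below are \cite[Theorem 1]{IOS}. The sharper statements
(\ref{eq:sharp}) come out of the proof.

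\medskip
\begin{theorem}\label{thm:main}
Every protocol in the model of Section II satisfies the following.
\begin{enumerate}
\item Correctness: $\delta_1=\delta_2=\delta_3$.
\item TS:
\[
\frac{2}{\ln2}\epsilon_2^2\le\epsilon_1\le
-2\epsilon_2\log\frac{2\epsilon_2}{|\M|\,|\Cs|},\qquad
\epsilon_2\le\epsilon_3\le2\epsilon_2,\qquad \epsilon_2\le\epsilon_4.
\]
\item IND: $\epsilon_5=\epsilon_6$.
\item CS: $\max(\epsilon_9,\delta_2)\le\epsilon_8\le\epsilon_9+\delta_2$ and
$\epsilon_9=\epsilon_{10}$.
\item TS and IND: $\epsilon_3=\epsilon_5$.
\item SS and IND: $\epsilon_7\le\epsilon_6\le4\epsilon_7$.
\item IND, CS and TS: $\frac12\epsilon_2\le\epsilon_9\le\epsilon_5$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:sharp}
\epsilon_6=2\epsilon_7\qquad\text{and}\qquad\epsilon_1\le\epsilon_5\log|\M|.
\end{equation}
\end{theorem}

\medskip
{\it Proof of Theorem \ref{thm:main}.}
Put $d:=\epsilon_5$. Items 1) and 4) are Lemma \ref{lem:cs}. Lemmas
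\ref{lem:diam}--\ref{lem:mi} state that
\[
\epsilon_3=\epsilon_6=2\epsilon_7=d,\qquad
\epsilon_2,\epsilon_9\in[d/2,\,d],\qquad
\epsilon_2\le\epsilon_4,\qquad
\frac{2}{\ln2}\epsilon_2^2\le\epsilon_1\le d\log|\M|.
\]
All remaining assertions can be read off from this line, except for the upper
bound on $\epsilon_1$ in 2). For that bound, note that $2\epsilon_2\le|\Cs|$,
since $\epsilon_2\le1$ always and $\epsilon_2=0$ if $|\Cs|=1$. Hence
\[
\epsilon_1\le d\log|\M|\le2\epsilon_2\log|\M|
\le-2\epsilon_2\log\frac{2\epsilon_2}{|\M|\,|\Cs|}.
\]

It remains to prove the four lemmas. Write $p:=P_M$, and let $W_m$ be the
distribution of the encryption of $m$, so that $P_C=\sum_mp(m)W_m$. The
expressions optimized in $\epsilon_2,\epsilon_3,\epsilon_7,\epsilon_9$ and
$\epsilon_{10}$ are Lipschitz in $p$ and $Q$, uniformly in the other variables,
and suprema and infima preserve this property. Distributions of full support
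are dense, so for these five parameters we may allow $p$ and $Q$ to have zeros.

\medskip
\begin{lemma}\label{lem:cs}
We have $\delta_1=\delta_2=\delta_3$, $\epsilon_9=\epsilon_{10}$, and
$\max(\epsilon_9,\delta_2)\le\epsilon_8\le\epsilon_9+\delta_2$.
\end{lemma}
\begin{IEEEproof}
Condition on $M$, using (\ref{eq:cond}) for the distances. Each supremum in
$\delta_1,\delta_2,\epsilon_8,\epsilon_9$ then takes the form
$\sup_p\sum_mp(m)z_m=\max_mz_m$, with $z_m$ independent of $p$. This gives
$\epsilon_9=\epsilon_{10}$. With the second form in (\ref{eq:sd}), it also gives
\[
\delta_1=\delta_2=\delta_3=\max_me_m,\qquad
\epsilon_8=\inf_Q\max_m\sum_c\bigl(Q(c)-V_m(c)\bigr)^+,
\]
where $e_m:=\Pr\{\tilde M\ne m\mid M=m\}$ and
$V_m(c):=\Pr\{\tilde M=m,\,C=c\mid M=m\}$.

Write $Q-V_m=x+y$ with $x:=Q-W_m$ and $y:=W_m-V_m\ge0$. Pointwise, $(x+y)^+$ is
at least $x^+$, at least $x+y$, and at most $x^++y$. The sums of $x$, $x^+$ and
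$y$ over $c$ are $0$, $\Delta(W_m,Q)$ and $e_m$, respectively. Therefore
\[
\max\bigl(\Delta(W_m,Q),e_m\bigr)\le\sum_c\bigl(Q(c)-V_m(c)\bigr)^+
\le\Delta(W_m,Q)+e_m.
\]
Take the maximum over $m$ and then the infimum over $Q$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:diam}
We have $\epsilon_3=\epsilon_6=d$ and $\epsilon_2\le\epsilon_4$, and both
$\epsilon_2$ and $\epsilon_9$ lie in $[d/2,d]$.
\end{lemma}
\begin{IEEEproof}
The last form in (\ref{eq:sd}) gives $\epsilon_6=d$. An average is at most a
maximum, so (\ref{eq:cond}) gives $\epsilon_2\le\epsilon_3$ on conditioning on
$M$, and $\epsilon_2\le\epsilon_4$ on conditioning on $C$. By convexity,
\begin{equation}\label{eq:up}
\Delta(W_m,P_C)\le\sum_{m'\ne m}p(m')\,\Delta(W_m,W_{m'})\le(1-p(m))\,d.
\end{equation}
Thus $\epsilon_3\le d$, and the choice $Q=P_C$ gives
$\epsilon_9=\epsilon_{10}\le d$.

Now choose $m_0\ne m_1$ with $\Delta(W_{m_0},W_{m_1})=d$. Concentrating $p$ on
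$m_1$ shows that $\epsilon_3\ge d$. If instead $p$ is uniform on $\{m_0,m_1\}$,
then for every $Q$
\[
\Delta(P_{MC},P_MQ)=\tfrac12\Delta(W_{m_0},Q)+\tfrac12\Delta(W_{m_1},Q)\ge d/2.
\]
Hence $\epsilon_9\ge d/2$, and the case $Q=P_C$ gives $\epsilon_2\ge d/2$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:ss}
Under either reading in Remark \ref{rem:order}, we have $\epsilon_7=d/2$.
\end{lemma}
\begin{IEEEproof}
Fix $f$, and put $a_m:=\Pr\{f(C)=1\mid M=m\}$ and $g:=\Pr\{G_f=1\}$. Given
$M=m$, the two probabilities of guessing $h(m)$ differ by $a_m-g$ if $h(m)=1$,
and by $g-a_m$ if $h(m)=0$. Since $h$ chooses each sign freely,
\[
\max_h\bigl|\Pr\{f(C)=h(M)\}-\Pr\{G_f=h(M)\}\bigr|=\sum_mp(m)\,|a_m-g|.
\]
Let $d_f$ be the length of the interval $[\min_ma_m,\max_ma_m]$. If $g$ is its
midpoint, the sum is at most $d_f/2$ for every $p$. If $p$ puts half its mass
on a minimizer of $a_m$ and half on a maximizer, the sum is at least $d_f/2$
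for every $g$. So $\sup_p\inf_g$ and $\inf_g\sup_p$ of the sum both equal
$d_f/2$. Finally, $\max_fd_f=\epsilon_6=d$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:mi}
For every $p\in\mathcal P(\M)$,
\[
\frac{2}{\ln2}\,\Delta(P_{MC},P_MP_C)^2\le I(M;C)\le d\,H(M).
\]
Consequently, $\frac{2}{\ln2}\epsilon_2^2\le\epsilon_1\le d\log|\M|$.
\end{lemma}
\begin{IEEEproof}
Discard the ciphertexts of probability zero, and put
$t=t(m,c):=W_m(c)/P_C(c)$. Then
\[
I(M;C)=\sum_{m,c}p(m)P_C(c)\;t\log t,\qquad 0\le t\le1/p(m).
\]
The convex function $t\log t$ is nonpositive on $[0,1]$ and lies below its
chord on $[1,1/p(m)]$, where $0<p(m)<1$. That is,
\[
t\log t\le(t-1)^+\,\frac{\log(1/p(m))}{1-p(m)}.
\]
By (\ref{eq:sd}) and (\ref{eq:up}), we have
$\sum_cP_C(c)(t-1)^+=\Delta(W_m,P_C)\le(1-p(m))d$. The factor $1-p(m)$ cancels,
and we obtain $I(M;C)\le d\sum_mp(m)\log(1/p(m))=d\,H(M)$.

For the lower bound, let $a$ and $b$ be the probabilities of the event
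$\{t>1\}$ under $P_{MC}$ and $P_MP_C$, so that $a-b=\Delta(P_{MC},P_MP_C)$. If
the event is empty, then $t\equiv1$ and both sides vanish. Otherwise
$0<b<a\le1$. Jensen's inequality on the event and on its complement, followed
by $s(1-s)\le1/4$, gives
\[
(\ln2)\,I(M;C)\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}
=\int_b^a\frac{a-s}{s(1-s)}\,\mathrm ds\ge2(a-b)^2.
\]
The last assertion follows by taking suprema over $p$, since
$H(M)\le\log|\M|$ by Jensen's inequality.
\end{IEEEproof}

\medskip
This completes the proof of Theorem \ref{thm:main}.

\subsection{Equivalence}

The next corollary corresponds to \cite[Theorem 2]{IOS}. Part (ii) drops the
condition on $|\Cs|$ imposed there. The case $j=8$ of part (i), and part (iii),
each contain a hypothesis that is absent there. Section III-C shows that
neither hypothesis can simply be omitted.

\medskip
\begin{corollary}\label{cor:equiv}
Let $\pi$ depend on $\kappa\to\infty$, and let $i$ range over $\{1,2,3\}$.
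\begin{enumerate}
\item[(i)] All Types $(i,j)$ with $j\notin\{1,4,8\}$ are strictly equivalent.
Type $(i,8)$ is equivalent to them, and it is strictly equivalent to them if
and only if $\delta_1=O(\epsilon_5)$.
\item[(ii)] If $\epsilon_5=o(1/\log|\M|)$, then all Types $(i,j)$ with $j\ne4$
are equivalent.
\item[(iii)] Suppose that $\epsilon_5=o(1/|\M|)$. Suppose also that, for a
constant $\alpha>0$, each ciphertext that can occur has probability at least
$\alpha/|\M|$ under some plaintext. Then all Types $(i,j)$ are equivalent.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The lemmas give $\delta_1=\delta_2=\delta_3$, $d/2\le\epsilon_j\le d$ for
$j\notin\{1,4,8\}$, and $\max(d/2,\delta_1)\le\epsilon_8\le d+\delta_1$. This
proves (i). In (ii), both $d$ and $\epsilon_1$ tend to zero by
(\ref{eq:sharp}), so each pair in question tends to $(0,0)$ exactly when
$\delta_1\to0$.

For (iii), it suffices by (ii) to show that $\epsilon_4\to0$. By (\ref{eq:sd})
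and (\ref{eq:up}), $|W_m(c)-P_C(c)|\le d$ for all $m$ and $c$. Hence
$P_C(c)\ge\alpha/|\M|-d>0$ for large $\kappa$ and every $c$ that can occur.
Bayes' rule now gives, uniformly in $p$ and $c$,
\[
\Delta(P_{M|C=c},P_M)=\frac{\sum_mp(m)\,|W_m(c)-P_C(c)|}{2P_C(c)}
\le\frac{d\,|\M|}{2(\alpha-d\,|\M|)}\longrightarrow0.
\]
\end{IEEEproof}

\subsection{Non-equivalence}

\begin{proposition}\label{prop:ex}
For every integer $n\ge2$ and every $\gamma\in(0,1)$, there is a protocol with
$|\M|=n$, $|\Cs|=2n$, and
\[
\delta_1=0,\qquad\epsilon_5=\gamma,\qquad\epsilon_1=\gamma\log n,\qquad
\epsilon_4=1.
\]
\end{proposition}
\begin{IEEEproof}
Let $\M=\mathbb Z_n$, and let the key $k$ be uniform on $\mathbb Z_n$. Alice
sends $(1,m)$ with probability $\gamma$ and $(0,m+k)$ otherwise. Bob always
recovers $m$, and $\Delta(W_m,W_{m'})=\gamma$ for $m\ne m'$. A ciphertext
beginning with $0$ leaves the distribution of $M$ unchanged, while one
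beginning with $1$ determines $M$. Thus $I(M;C)=\gamma H(M)$ and
$\Delta(P_{M|C=(1,m)},P_M)=1-p(m)$. Take suprema over $p$.
\end{IEEEproof}

\medskip
In particular, the inequality in (\ref{eq:sharp}) is attained for every size of
the plaintext set. The choice $\gamma=1/\log n$ with $n\to\infty$ separates
Type $(i,1)$ from Type $(i,5)$, as does a different example in \cite{IOS}.

\medskip
\begin{remark}
Theorem 2(iii) of \cite{IOS} asserts that all types are equivalent whenever
$|\Cs|=\Theta(|\M|)$, $\delta_1=o(1/\log|\M|)$ and $\epsilon_5=o(1/|\M|)$.
Proposition \ref{prop:ex} with $n=2^\kappa$ and $\gamma=n^{-2}$ meets these
conditions, yet $(\delta_1,\epsilon_5)\to(0,0)$ while $\epsilon_4=1$.
Theorem 2(i) of \cite{IOS} counts Type $(i,8)$ among the strictly equivalent
types without any condition. However, a one-time pad whose decryption is made
to fail with positive probability has $\epsilon_5=0<\delta_1=\epsilon_8$.
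Neither example affects Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion}

For one-time encryption over finite alphabets, all the relationships in the
main theorem of Iwamoto, Ohta and Shikata follow from conditioning, the
triangle inequality and convexity. The same short argument shows that the
one-bit semantic-security advantage is exactly half the indistinguishability
advantage $d$. It also gives the tight bound $d\log|\M|$ on the mutual
information, whatever the size of the ciphertext set.

\end{document}
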